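\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fch}{\widehat{\mathcal{F}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\kh}{\widehat{k}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\Rh}{\widehat{R}}
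\newcommand{\Sigmah}{\widehat{\Sigma}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}[1]{\mathrm{Tr}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf\LARGE On Learning With Empirical Leverage Scores:\\ An Elementary Proof of the Generalization Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical leverage scores offer a practical way of resampling a finite pool of random features. Shahrampour and Kolouri bounded the excess risk of this method for Lipschitz losses, using two theorems that rest on matrix concentration and a perturbation analysis of the scores. We give a short proof that needs none of these. A damped Kaczmarz iteration builds the approximating predictor one feature at a time, and a scalar potential controls its error. The only result we import is the textbook Rademacher bound for an $\ell_1$ ball. The constants are explicit, and for large sample sizes they are bounded in terms of the Lipschitz constant and the norm constraint alone. Two examples show that how large the sample must be necessarily depends on the problem and on the fixed accuracy parameter.
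\end{abstract}

\section{Introduction}
Random features replace a kernel machine by a linear model on randomly drawn basis functions \cite{RR07,RR08}. Fewer of them are needed if they are drawn according to {\it leverage scores} \cite{Bach,Rudi,Sun}, but these scores depend on the unknown input distribution. In practice, one draws a pool of features, scores them on a sub-sample of the inputs, and resamples. Shahrampour and Kolouri \cite[Theorem 1]{SK} gave an out-of-sample bound for this procedure, which they call Empirical Leverage Score Sampling (ELSS).

Their proof views the empirical scores as estimates of the population scores. It applies the spectral approximation theorem of \cite{Avron}, deduces a total variation bound between the two sampling distributions, and controls the resulting change in the importance weights. It then invokes the approximation theorem of \cite{Bach} after a change of measure. Both imported theorems rely on matrix Bernstein inequalities \cite{Tropp}.

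In this paper, we prove the bound without ever forming the population scores. There are two steps: (i) empirical scores are {\it exact} for the sub-sample, so we approximate the target only there, by an explicit iteration; and (ii) all predictors involved lie in an $\ell_1$ ball over the pool, so one uniform deviation bound carries the approximation to the population. The same deviation bound controls the estimation error, even though the features were selected using the training inputs.

\section{Problem Formulation}
{\bf Preliminaries:} We write $[N]=\{1,\ldots,N\}$, and $\norm{\cdot}$ is the Euclidean or spectral norm. The $i$-th largest eigenvalue of a matrix is $\sigma_i(\cdot)$, the semi-definite order is $\preccurlyeq$, and logarithms are natural. Our notation largely follows \cite{SK}.

\subsection{Supervised Learning}
The training set consists of $N\ge2$ i.i.d.\ pairs $(\xb_n,y_n)$, with inputs distributed as $dp$. For a loss $L$ with $\E|L(0,y)|<\infty$ and for $n\le N$, let
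\[
R(f)\triangleq\E[L(f(\xb),y)],\qquad
\Rh_n(f)\triangleq\frac1n\sum_{j=1}^nL(f(\xb_j),y_j),\qquad
\norm{f}_n^2\triangleq\frac1n\sum_{j=1}^nf(\xb_j)^2 .
\]

\subsection{Kernels and Random Features}
Let $k(\xb,\xb')=\int\phi(\xb,\omegab)\phi(\xb',\omegab)\,d\tau(\omegab)$ for a probability measure $d\tau$. Given a constant $F>0$, the learner competes with the functions
\[
g_{\gammab}\triangleq\sum_{n=1}^N\gamma_nk(\xb_n,\cdot),\qquad\norm{\gammab}^2\le F/N .
\]
The {\it pool} is an i.i.d.\ sample $\tilde\omegab_1,\ldots,\tilde\omegab_{M_0}$ from $d\tau$, independent of the data. With $\phi_i\triangleq\phi(\cdot,\tilde\omegab_i)$, define
\[
\kh_{M_0}(\xb,\xb')\triangleq\frac1{M_0}\sum_{i=1}^{M_0}\phi_i(\xb)\phi_i(\xb'),
\qquad
[\Gb]_{ij}\triangleq\frac1{M_0}\int\phi_i\phi_j\,dp .
\]
Let $\Sigmah$ be the integral operator of $\kh_{M_0}$ on $\mathcal L^2(dp)$. For $T\alphab=M_0^{-1/2}\sum_i\alpha_i\phi_i$ we have $\Sigmah=TT^*$ and $\Gb=T^*T$, so the two share their nonzero eigenvalues. Also,
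\begin{equation}\label{V}
\E_{dp,dp'}\Big[\mathrm{var}_{d\tau}\big(\kh_{M_0}(\xb,\xb')\big)\Big]=\frac V{M_0},
\qquad
V\triangleq\E_{dp,dp'}\big[\mathrm{var}_{d\tau}\big(\phi(\xb,\omegab)\phi(\xb',\omegab)\big)\big],
\end{equation}
where $V$ depends on none of the sample sizes.

\subsection{Sampling Based on Empirical Leverage Scores}
\begin{algorithm}[h!]
\caption{ELSS \cite{Sun,SK}}\label{ALG}
{\bf Input:} The first $N_0\le N$ inputs, the pool, and $\lambda>0$.
\begin{algorithmic}[1]
\STATE Form $\Phib\in\R^{M_0\times N_0}$ with $[\Phib]_{in}=\phi_i(\xb_n)/\sqrt{M_0N_0}$.
\STATE Compute $\Qb=\Phib\Phib^\top(\Phib\Phib^\top+\lambda\Ib)^{-1}$.
\end{algorithmic}
{\bf Output:} The probabilities $\qh_i=[\Qb]_{ii}/\tr{\Qb}$ (uniform if $\Qb=\mathbf 0$).
\end{algorithm}

Given the data and the pool, we draw indices $i_1,\ldots,i_M$ independently from the output of Algorithm \ref{ALG}. The integer $M\ge1$ may depend on the pool. The predictor $\fh$ minimizes $\Rh_N$ over
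\begin{equation}\label{class}
\Fch\triangleq\left\{f_{\thetab}=\sum_{t=1}^M\theta_t\frac{\phi_{i_t}}{\sqrt{M_0\qh_{i_t}}}\;:\;\norm{\thetab}^2\le\frac{B^2}M\right\},
\end{equation}
where $B\ge\sqrt{2F}$ is any constant. This is the estimator analyzed in \cite{SK}. The norm constraint is specified there in the proof of the theorem, where the weights are also treated as a density with respect to the uniform measure on the pool. That density is $M_0\qh_i$.

\section{Theoretical Guarantees}
We work under the two assumptions of \cite{SK}.

\begin{assumption}\label{A1}
For every $y$, the function $L(\cdot,y)$ is $G$-Lipschitz.
\end{assumption}
\begin{assumption}\label{A2}
$|\phi(\xb,\omegab)|\le1$ for all $\xb$ and $\omegab$.
\end{assumption}
\begin{definition}[Degrees of freedom \cite{Bach}]
$d_\lambda\triangleq\mathrm{Tr}\big[\Sigmah(\Sigmah+\lambda I)^{-1}\big]$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{SK}}]\label{thm}
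Under Assumptions \ref{A1}--\ref{A2}, fix $\Delta\in(0,0.5]$ and suppose that
\[
\lambda=\tfrac1N,\qquad M_0=o(N),\qquad
N_0\ge\tfrac83\Delta^{-2}\tilde O(M_0),\qquad
M\ge5d_\lambda\log(16Nd_\lambda),
\]
where $\tilde O(M_0)$ can be taken to be $M_0\log(2M_0)\log N$. Then, in expectation over the data and all features,
\[
\mathcal E\triangleq\E\Big[R(\fh)-\inf_{\norm{\gammab}^2\le F/N}R(g_{\gammab})\Big]\le{\tt Er(N)}+{\tt Er(k)}+{\tt Er(g)},
\]
where
\begin{align*}
{\tt Er(N)}&=O\Big(\frac1{\sqrt N}\Big),\\
{\tt Er(k)}&=O\Big(\sqrt{\E_{dp,dp'}\big[\mathrm{var}_{d\tau}\big(\kh_{M_0}(\xb,\xb')\big)\big]}\Big),\\
{\tt Er(g)}&=O\bigg(\sqrt{\frac\Delta N\,\E_{d\tau}\Big[\frac1{\sigma_{M_0}(\Gb)}\Big]}\bigg).
\end{align*}
If $V>0$, the three implied constants can be taken, for every $N$, to be
\begin{equation}\label{const}
2GB,\qquad GB\Big(1+\frac{15}{\sqrt{V\log N}}\Big),\qquad\frac{2GB}{\sqrt{\Delta\log N}},
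\end{equation}
so that all are at most $2GB$ for large $N$. If $V=0$, they can be taken to be $5GB$.
\end{theorem}

{\bf Interpretation:} Let
\[
D\triangleq\min\{M_0,\,1+\tr{\Qb}\}.
\]
For $\lambda=1/N$, and with no lower bound on $N_0$ or $M$, we prove that
\begin{equation}\label{master}
\mathcal E\le GB\left(\frac1{\sqrt N}+\sqrt{\frac V{M_0}}+46\sqrt{\frac{\log(2M_0)}{N_0}}+\E\, e^{-M/(8D)}\right).
\end{equation}
The condition on $N_0$ places the third term inside ${\tt Er(k)}$, and the condition on $M$ places the fourth inside ${\tt Er(N)}+{\tt Er(g)}$. The smallest eigenvalue of $\Gb$ serves only to bound $d_\lambda$ from below. In particular, \eqref{master} remains informative when $\Gb$ is singular.

\begin{example}
For the features $\cos(\xb^\top\omegab+b)$ used in the experiments of \cite{SK}, the uniform phase $b$ alone contributes variance $1/8$ in \eqref{V}. Hence $V\ge1/8$, and the constants \eqref{const} are bounded uniformly over bandwidths and data distributions.
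\end{example}

\begin{remark}
The factor $\log N$ in the condition on $N_0$ can be dropped, in which case the second constant in \eqref{const} becomes $GB(1+15/\sqrt V)$. If $V>0$ and $\sigma_{M_0}(\Gb)\ge4/N$ almost surely, the proof shows that ${\tt Er(g)}$ can be omitted, however small $\Delta$ is.
\end{remark}

\begin{remark}\label{R2}
The $O(\cdot)$ notation refers to $N\to\infty$ with the learning problem and $\Delta$ fixed. The appendix of \cite{SK} displays constants that involve neither $V$ nor $\Delta$. It reaches them by applying the sample size bound of \cite{Avron} to $\Gb/\lambda$ without accounting for the rescaling of the features. Such a uniform statement is in fact false: Section \ref{examples} shows that neither parameter can be eliminated from \eqref{const}, whichever poly-log factor is hidden in $\tilde O(M_0)$.
\end{remark}

The proof of Theorem \ref{thm} occupies Sections \ref{est}--\ref{main} of the Appendix.

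\section{Related Literature}
{\bf Data-dependent random features:} Bach \cite{Bach} showed that features drawn from population leverage scores approximate the unit ball of the kernel space. Learning rates for ridge regression and SVM appear in \cite{Rudi,Sun}, and \cite{Liu} surveys the area. Apart from \cite{SK}, the closest work is that of Li et al.\ \cite{Li}, who treat squared and Lipschitz losses and also study a pooled scheme like Algorithm \ref{ALG}. Their bounds have a different form and use matrix concentration. We take from \cite{Avron,Li} the idea of approximating on the observed inputs. The whitening in Lemma \ref{approx} is the usual one for ridge leverage scores \cite{Bach,Avron}, and our bound on the term $e_4$ repeats the Cauchy--Schwarz argument of \cite{SK}. We know of no other proof of Theorem \ref{thm}.

{\bf Randomized iterations:} Without damping, the iteration in Lemma \ref{kacz} is a matrix form of the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV}. Related exponential rates for stochastic gradient descent under optimal sampling are given in \cite{GNT}. Proving existence by repeatedly correcting a residual with fresh samples is the principle of Gross's golfing scheme \cite{Gross}. What we add is a residual-dependent step size and a matching potential. The step size enforces the constraint in \eqref{class} on every sample path, with no logarithmic loss, so there is no failure event to control.

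{\bf Uniform convergence:} The Rademacher bound for $\ell_1$ balls \cite{BM,SSBD} and the dyadic treatment of a random radius are both standard.

\section{Appendix}

\subsection{Estimation error}\label{est}
Let $\Ac_r\triangleq\{\sum_ic_i\phi_i:\sum_i|c_i|\le r\}$ and
\[
\Gamma_n(r)\triangleq\sup_{f\in\Ac_r}(R-\Rh_n)(f)+\sup_{f\in\Ac_r}(\Rh_n-R)(f),
\]
which is nonnegative and nondecreasing in $r$. Given the pool, symmetrization and contraction bound the mean of each supremum by $2G$ times the Rademacher complexity of $\Ac_r$. Since $|\phi_i|\le1$, that complexity is at most $r\sqrt{2\log(2M_0)/n}$ \cite[Lemmas 26.2, 26.9, 26.11]{SSBD}. Thus
\begin{equation}\label{rad}
\E\,\Gamma_n(r)\le4Gr\sqrt{2\log(2M_0)/n}.
\end{equation}

\begin{lemma}\label{dev}
There is a random radius $\rho\ge B$ such that $\Fch\subseteq\Ac_\rho$ and, for all $n\le N$,
\[
\E\,\Gamma_n(\rho)\le23\,GB\sqrt{\log(2M_0)/n}.
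\]
\end{lemma}
\begin{proof}
Let $W\triangleq\big(\frac1M\sum_t(M_0\qh_{i_t})^{-1}\big)^{1/2}$ and $\rho\triangleq B\max\{1,W\}$. The inclusion follows from Cauchy--Schwarz, and
\[
\Gamma_n(\rho)\le\Gamma_n(2B)+\sum_{j\ge1}\ind{W>2^j}\,\Gamma_n(2^{j+1}B).
\]
Given the data and the pool, the function $\Gamma_n$ is fixed and $W^2$ has mean $|\{i:\qh_i>0\}|/M_0\le1$. The $j$-th indicator therefore has conditional mean at most $4^{-j}$. Now apply \eqref{rad}, noting that $2+\sum_{j\ge1}4^{-j}2^{j+1}=4$ and $16\sqrt2<23$.
\end{proof}

\subsection{The error of resampling $M$ features from the pool}

\begin{lemma}\label{kacz}
Let $\Xb_1,\ldots,\Xb_M$ be independent symmetric matrices with $\E\Xb_t=\Ib$ and $\mathbf 0\preccurlyeq\Xb_t\preccurlyeq D\Ib$ for a constant $D$. For any fixed $\rb_0$ with $\norm{\rb_0}\le1$, there are random vectors $\ub_1,\ldots,\ub_M$ such that
\[
\sum_{t=1}^M\ub_t^\top\Xb_t\ub_t\le\frac2M\quad\text{always, and}\quad
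\E\Big\|\rb_0-\sum_{t=1}^M\Xb_t\ub_t\Big\|\le e^{-M/(8D)} .
\]
\end{lemma}
\begin{proof}
Define recursively
\[
\ub_t\triangleq\frac{\rb_{t-1}}{D+M\norm{\rb_{t-1}}/2},\qquad
\rb_t\triangleq\rb_{t-1}-\Xb_t\ub_t .
\]
A zero residual stays zero, so consider a step with $s\triangleq\norm{\rb_{t-1}}>0$. Put $a\triangleq Ms/2$ and $c\triangleq\ub_t^\top\Xb_t\ub_t$. Since $\rb_{t-1}=(D+a)\ub_t$ and $\Xb_t^2\preccurlyeq D\Xb_t$, we have $\norm{\rb_t}^2\le s^2-(D+2a)c$. Taking square roots,
\begin{equation}\label{step}
\norm{\rb_t}\le s-\delta,\qquad\delta\triangleq\frac{(D+2a)c}{2s}\ge\frac{Mc}2 .
\end{equation}
The norm of the residual can fall by at most $1$ in total, so summing over $t$ proves the first claim.

For the second, consider the increasing function $\Psi(s)\triangleq s\,e^{Ms/(4D)}$ on $[0,\infty)$. The variable
\[
\xi\triangleq\frac{\rb_{t-1}^\top\Xb_t\rb_{t-1}}{Ds^2}=\frac{(D+a)^2c}{Ds^2}
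\]
lies in $[0,1]$ and has mean $1/D$ given the past. By \eqref{step} and $1-x\le e^{-x}$,
\[
\frac{\Psi(\norm{\rb_t})}{\Psi(s)}
\le\exp\Big(-\frac\delta s-\frac{M\delta}{4D}\Big)
=\exp\Big(-\frac{(D+2a)(2D+a)c}{4Ds^2}\Big)
\le e^{-\xi/2}\le1-\frac38\xi .
\]
Here we used $(D+2a)(2D+a)\ge2(D+a)^2$, and then convexity together with $e^{-1/2}\le5/8$. Taking conditional expectations step by step gives
\[
\E\norm{\rb_M}\le\E\,\Psi(\norm{\rb_M})\le\Psi(1)\,e^{-3M/(8D)}=e^{-M/(8D)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{approx}
Condition on the data and the pool, and let $\lambda\le1$. If $h=\frac1{M_0}\sum_i\alpha_i\phi_i$ with all $|\alpha_i|\le B/\sqrt2$, there is a random $f_{\thetab}\in\Fch$ such that, with $D=\min\{M_0,1+\tr{\Qb}\}$,
\[
\E\norm{f_{\thetab}-h}_{N_0}\le B\big(\sqrt\lambda+e^{-M/(8D)}\big).
\]
\end{lemma}
\begin{proof}
By homogeneity, assume $B=\sqrt2$. Let $\zb_i^\top$ be the $i$-th row of $\Phib$ and let $\Hb\triangleq\sum_i\zb_i\zb_i^\top+\lambda\Ib$. Assumption \ref{A2} gives $\norm{\Hb}\le2$. Moreover $\Qb=\Phib\Hb^{-1}\Phib^\top\preccurlyeq\Ib$, so $[\Qb]_{ii}=\zb_i^\top\Hb^{-1}\zb_i\le1$. Set
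\[
\ab_t\triangleq\frac{\zb_{i_t}}{\sqrt{\qh_{i_t}}},\qquad
\Xb_t\triangleq\Hb^{-1/2}(\ab_t\ab_t^\top+\lambda\Ib)\Hb^{-1/2},\qquad
\rb_0\triangleq\frac{\Hb^{-1/2}\Phib^\top\alphab}{\sqrt{M_0}} .
\]
Then $\norm{\rb_0}^2=\alphab^\top\Qb\alphab/M_0\le1$, and $\E\Xb_t=\Ib$ because $\qh_i=0$ only if $\zb_i=\mathbf 0$. For $i=i_t$ we have $\ab_t\ab_t^\top+\lambda\Ib\preccurlyeq\Hb+(1/\qh_i-1)\zb_i\zb_i^\top$, and hence
\[
\norm{\Xb_t}\le1+(1/\qh_i-1)[\Qb]_{ii}=1+\sum_{j\ne i}[\Qb]_{jj}\le D .
\]
Take $\ub_t$ from Lemma \ref{kacz}, and put $\vb_t\triangleq\Hb^{-1/2}\ub_t$ and $\theta_t\triangleq\ab_t^\top\vb_t$. The first claim of that lemma reads
\[
\norm{\thetab}^2+\lambda\sum_t\norm{\vb_t}^2\le\frac2M .
\]
It shows that $f_{\thetab}\in\Fch$ and, by Cauchy--Schwarz, that $\lambda\sum_t\norm{\vb_t}\le\sqrt{2\lambda}$. With $\rb_M=\rb_0-\sum_t\Xb_t\ub_t$, we get
\[
\norm{h-f_{\thetab}}_{N_0}
=\Big\|\frac{\Phib^\top\alphab}{\sqrt{M_0}}-\sum_t\theta_t\ab_t\Big\|
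=\Big\|\Hb^{1/2}\rb_M+\lambda\sum_t\vb_t\Big\|
\le\sqrt2\,\big(\norm{\rb_M}+\sqrt\lambda\big).
\]
The second claim of Lemma \ref{kacz} now gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{main}
Let $\gammab$ minimize $R(g_{\gammab})$ over $\norm{\gammab}^2\le F/N$, and let
\[
h\triangleq\sum_{n=1}^N\gamma_n\kh_{M_0}(\xb_n,\cdot)=\frac1{M_0}\sum_i\alpha_i\phi_i,
\qquad\alpha_i\triangleq\sum_{n=1}^N\gamma_n\phi_i(\xb_n).
\]
Since $|\alpha_i|\le\sqrt N\norm{\gammab}\le\sqrt F\le B/\sqrt2$, Lemma \ref{approx} provides an approximation $f_{\thetab}\in\Fch$ of $h$. The functions $\fh$, $f_{\thetab}$ and $h$ all lie in the ball $\Ac_\rho$ of Lemma \ref{dev}. We decompose
\[
R(\fh)-R(g_{\gammab})
=\underbrace{R(\fh)-R(f_{\thetab})}_{e_1}
+\underbrace{(R-\Rh_{N_0})(f_{\thetab})+(\Rh_{N_0}-R)(h)}_{e_2}
+\underbrace{\Rh_{N_0}(f_{\thetab})-\Rh_{N_0}(h)}_{e_3}
+\underbrace{R(h)-R(g_{\gammab})}_{e_4}.
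\]

\subsection*{Bounding $e_1$ and $e_2$}
Because $\Rh_N(\fh)\le\Rh_N(f_{\thetab})$, we have $e_1\le\Gamma_N(\rho)$. By definition, $e_2\le\Gamma_{N_0}(\rho)$. Lemma \ref{dev} and $N_0\le N$ give
\[
\E[e_1+e_2]\le46\,GB\sqrt{\log(2M_0)/N_0}.
\]

\subsection*{Bounding $e_3$}
By Assumption \ref{A1}, $e_3\le G\norm{f_{\thetab}-h}_{N_0}$. Lemma \ref{approx} then yields
\[
\E[e_3]\le GB\big(N^{-1/2}+\E\,e^{-M/(8D)}\big).
\]

\subsection*{Bounding $e_4$}
By Assumption \ref{A1} and Cauchy--Schwarz,
\[
e_4^2\le G^2\norm{h-g_{\gammab}}^2_{\mathcal L^2(dp)}
\le\frac{G^2F}N\sum_{n=1}^N\big\|\kh_{M_0}(\xb_n,\cdot)-k(\xb_n,\cdot)\big\|^2_{\mathcal L^2(dp)} .
\]
Each summand has mean $V/M_0$ by \eqref{V}, so $\E[e_4]\le GB\sqrt{V/M_0}$.

\subsection*{Finishing the proof}
Adding these bounds proves \eqref{master}. It remains to insert the conditions on $N_0$ and $M$. The first, with $\Delta\le1/2$, gives
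\begin{equation}\label{N0}
46\sqrt{\frac{\log(2M_0)}{N_0}}\le\frac{15}{\sqrt{M_0\log N}} .
\end{equation}
For the second, let $\nu\triangleq N\sigma_{M_0}(\Gb)$. We may assume $\nu>0$ almost surely, as otherwise ${\tt Er(g)}=\infty$. Using $d_\lambda\ge M_0\nu/(1+\nu)$, we check that
\begin{equation}\label{M}
e^{-M/(8D)}\le e^{-M/(8M_0)}\le\frac1{\sqrt N}+\frac2{\sqrt{\nu\log N}} .
\end{equation}
\begin{itemize}
\item If $\nu\ge4$, then $d_\lambda\ge4M_0/5$. Hence $M\ge4M_0\log N$, and the first term suffices.
\item If $\nu\le4/\log N$, the second term is at least $1$.
\item Otherwise, $d_\lambda\ge M_0\nu/5$ and $16Nd_\lambda\ge N/\log N\ge\sqrt N$. Hence $M/(8M_0)\ge\nu\log N/16$, and the second term suffices because $e^x\ge2\sqrt x$.
\end{itemize}
For $V>0$, substituting \eqref{N0} and \eqref{M} in \eqref{master} and using $\E[\nu^{-1/2}]\le\sqrt{\E[1/\nu]}$ gives the theorem with the constants \eqref{const}.

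If $V=0$, then $\kh_{M_0}(\xb,\xb')=k(\xb,\xb')=\phi_1(\xb)\phi_1(\xb')$ almost surely. Thus $\Gb$ has rank at most one, and $\nu>0$ forces $M_0=1$. In this case $\Fch=\Ac_B$ contains $h$ and $e_4=0$, so \eqref{rad} gives $\mathcal E\le\E\,\Gamma_N(B)\le5GB/\sqrt N$.\hfill$\square$

\subsection{The dependence on $V$ and $\Delta$}\label{examples}
This section only justifies Remark \ref{R2} and plays no part in the proof above. We give two sequences of problems along which $\mathcal E$ is of larger order than all three rates in Theorem \ref{thm}.

In both, $L(t,y)=|t-y|$, $F=1$, $M_0=m\to\infty$, $N=m^{10}$, and $dp$ has finite support. A feature is a pair $\omegab=(b,\ub)$, where $b\in\{0,1\}$ and $\ub$ is an independent uniform unit vector in $\R^{2m}$. Let the columns of $\Ub$ be the $m$ unit vectors of the pool. The squared distance from one column to the span of the others is $\mathrm{Beta}(\frac{m+1}2,\frac{m-1}2)$. Its reciprocal has mean $2$ and is a diagonal entry of $(\Ub^\top\Ub)^{-1}$. Therefore
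\begin{equation}\label{U}
\E\big[1/\sigma_m(\Ub^\top\Ub)\big]\le2m .
\end{equation}

{\bf Fixed $\Delta$, vanishing $V$:} Take $\Delta=1/2$ and any $N_0=m^{1+o(1)}$, and put $\pi=1/(4N_0)$ and $\epsilon^2=\pi/m$. The point $0$ has mass $\pi$, each point $j\in[2m]$ has mass $\pi/(2m)$, and a point $*$ has the remaining mass. Let $b=0$ with probability $1/m$, and set
\[
\phi(0,\omegab)=b,\qquad\phi(j,\omegab)=\epsilon u_j,\qquad\phi(*,\omegab)=\epsilon(1-b),\qquad y=\tfrac13\sqrt\pi\,\ind{\xb=0}.
\]
Then $V\le\pi^2/m+2\pi\epsilon^2+\epsilon^4\le4\pi^2/m$ and $\Gb\succcurlyeq\frac{\pi^2}{2m^3}\Ub^\top\Ub$. By \eqref{U}, all three rates are at most $m^{-2+o(1)}$.

We have $k(0,\xb)=(1-1/m)\ind{\xb=0}$. With probability $1-o(1)$, at least $N\pi/2$ training inputs equal $0$, and equal weights on them give a feasible $g_{\gammab}$ of zero risk. In any case, $\gammab=\mathbf 0$ has risk $\pi^{3/2}/3$. On the other hand, with probability at least $1/4$, the sub-sample contains only $*$ and the pool contains a feature with $b=0$. Only features with $b=0$ are then drawn, so $\fh(0)=0$. Hence
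\[
\mathcal E\ge\big(\tfrac14-o(1)\big)\,\pi^{3/2}/3=m^{-3/2+o(1)} .
\]

{\bf Vanishing $\Delta$, with $V$ bounded below:} Take $\Delta=m^{-3}$ and $N_0=m^9$. Each point $(c,j)\in\{0,1\}\times[2m]$ has mass $1/N$, and $*$ has the remaining mass. Let $b$ be uniform, and set
\[
\phi(*,\omegab)=b,\qquad\phi((c,j),\omegab)=u_j\ind{b=c},\qquad y=\tfrac14\ind{\xb=*}.
\]
Then $V\ge1/5$. The matrix $\Gb$ is the sum of two positive semi-definite matrices. The first has rank at most one. The second has trace $\lambda$ and smallest eigenvalue at least $\sigma_m(\Ub^\top\Ub)/(mN)$. By interlacing, $d_\lambda\le2$, so $M=\lceil10\log(32N)\rceil$ is admissible. By \eqref{U}, all three rates are $O(m^{-1/2})$. Since $k(*,\xb)=\frac12\ind{\xb=*}$, some feasible $g_{\gammab}$ has zero risk whenever at least $N/4$ inputs equal $*$. By Markov's inequality, the best $g_{\gammab}$ has expected risk $O(m/N)$.

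Fix an integer $\kappa$. With probability tending to $e^{-4}2^\kappa/\kappa!$, the sub-sample has exactly $\kappa$ inputs other than $*$, all distinct and with $c=0$. The rows of $\Phib$ with $b=1$ are then identical and orthogonal to the others, so their scores $[\Qb]_{ii}$ sum to at most $1$. The other rows are supported on $\kappa$ columns. The Gram matrix of these columns, divided by $\lambda$, has mean $\Ib/4$ and entries of variance $O(1/m)$. The total score of these rows thus tends to $\kappa/5$ in probability.

Consequently, with probability bounded away from zero, the features with $b=1$ receive total sampling probability at most $6/\kappa$. For a large enough fixed $\kappa$, none of them is then drawn with probability at least $(1-6/\kappa)^M\ge m^{-1/4}$. In that event $\fh(*)=0$ and $R(\fh)\ge1/5$. Hence $\mathcal E=\Omega(m^{-1/4})$.

\end{document}
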